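\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\res}{\mathbf{res}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Contracted Reweighted Conditional Gradient Method Attains\\ the Convex Rate for Tame Concave Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Bach introduced the reweighted penalized conditional gradient method (RP-CGM) for concave sparsity penalties, and stated an $O(1/t)$ rate for the predetermined step $2/(t+1)$. We show that this statement fails for nonconvex penalties: on a one-dimensional least-squares problem satisfying all their assumptions, the residual decays like $1/\log^4 t$. We then recover and extend the rate by changing only the length assigned to the new atom. If the data are tame, as all analytic and semialgebraic functions are, the objective error and the best residual of the modified method are $O(1/t)$, with the dimension-free asymptotic constant of the convex theory. The loss may be nonconvex, the limit may be degenerate, and quadratic growth of the penalty is replaced by coercivity of the objective. A two-atom version needs neither slope bound on the concave penalty, and covers SCAD, MCP, log-sum and $\ell_q$ penalties as they stand. For $\ell_q$ with step $\tau/(t+1)$, the rate $O(1/t)$ holds if $\tau q>1$ and can fail if $\tau q<1$. The tameness hypothesis cannot be dropped.
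\end{abstract}

\section{Introduction}

A conditional gradient method (CGM) builds its solution one atom at a time, which makes it a natural solver for sparse estimation. This paper determines how fast such a method can converge, with predetermined steps, when sparsity is promoted by a concave penalty. Let the columns of $P\in\R^{d\times n}$ be the atoms and write $x=Pc$. The problem is
\begin{equation}
\underset{c\in\R^n_+}{\mathrm{minimize}}\quad F(c):=f(Pc)+\phi(r(c)),\qquad r(c):=\sum_{p=1}^n\gamma(c_p),
\label{eq:main}
\end{equation}
where $f$ is a smooth loss, $\phi$ is convex and nondecreasing, and $\gamma$ is concave and nondecreasing. This is the coefficient form of the problem of Sun and Bach \cite[Section 4.2]{SB}.

At a point $c$, put $z=-P^T\nabla f(Pc)$ and $w_p=\gamma'(c_p)$. Linearizing $f$ and $r$ gives the convex model
\[
\bar F(u;c):=f(Pc)-z^T(u-c)+\phi\big(r(c)+w^T(u-c)\big).
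\]
The RP-CGM of \cite{SB} is the iteration
\begin{align}
s^{(t)}&\in\argmin_{s\ge0}\ \bar F(s;c^{(t)}),\tag{Min-Maj}\\
c^{(t+1)}&=(1-\theta^{(t)})c^{(t)}+\theta^{(t)}s^{(t)}.\tag{Merge}
\end{align}
Its progress is measured by the residual $\res(c):=F(c)-\inf_{s\ge0}\bar F(s;c)$, which for convex $f$ is the duality gap of the reweighted problem. We keep (Merge) and replace (Min-Maj) by
\begin{equation}
s^{(t)}\in\argmin_{s\in S(c^{(t)})}\ \bar F\big((1-\theta^{(t)})c^{(t)}+\theta^{(t)}s;\ c^{(t)}\big),\tag{Contract}
\end{equation}
where $S(c)$ is a simplex containing $c$. The model is thus evaluated at the point to which the method will move. We call the result \emph{contracted RP-CGM}.

\paragraph{Example.} Take $\phi(\xi)=\xi^2/2$ and $S(c)=\{s\ge0:w^T(s-c)\le\rho\}$ for a fixed $\rho>0$. Both methods pick an atom $p$ maximizing $z_p/w_p$ and return $s=\xi e_p/w_p$. If the maximum is $\nu\ge0$, then (Min-Maj) takes the positive part of $w^Tc+\nu-r(c)$ as $\xi$. The step (Contract) takes $w^Tc+(\nu-r(c))/\theta$, clipped to $[0,w^Tc+\rho]$. The cost per iteration is the same.

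\subsection{Related work}

\paragraph{Convex conditional gradient methods.} The $O(1/t)$ rate for predetermined steps is classical \cite{DH,Jaggi}. It rests on the fact that the gap bounds the objective error. Faster rates are known under growth or sharpness conditions \cite{WPP,Pokutta}. Penalized versions appear in \cite{HJN,YZS}, where the weights of the old iterate and the new atom can be chosen by a low-dimensional search. Evaluating the penalty at the merged point is Nesterov's idea of \emph{contraction} \cite{Nesterov}; see also \cite{DN}. Those works treat convex problems.

\paragraph{Nonconvex conditional gradient methods.} For smooth nonconvex objectives, the standard bound on the best gap is $O(1/\sqrt t)$ \cite{LJ}. The same order is known for composite problems \cite{JLMZ,Ghadimi,ILH} and, counting linear minimizations, for difference-of-convex problems \cite{MHSY}. The rate $O(1/t)$ has been obtained under extra structure: a strongly convex regularizer \cite{Ghadimi,ILH}, a concave objective \cite{YS}, or piecewise star-convexity \cite{DFU}. Problem \eqref{eq:main} need not have any of these properties.

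\paragraph{Reweighted penalized CGM.} The closest work is \cite{SB}, from which we take the model, the residual and the atom selection rule. Its Theorems 1 and 3 assert that the objective error and the best residual are $O(1/t)$ for $\theta^{(t)}=2/(t+1)$. They assume that $\phi$ and $\gamma$ are differentiable and that
\begin{equation}
f\text{ is convex and smooth},\qquad \phi(\xi)\ge\mu\xi^2-\phi_0\ \ (\mu>0),\qquad 0<\gamma_{\min}\le\gamma'\le\gamma_{\max}<\infty.
\label{eq:old}
\end{equation}
All references to statements in \cite{SB} are to the arXiv version of July 2021.

\paragraph{Tame optimization.} The Kurdyka--{\L}ojasiewicz inequality \cite{Kurdyka} has been applied to reweighted methods that solve a convex subproblem at each iteration \cite{ODBP}, and to CGM variants with away steps \cite{RZ}. These are descent methods, and rates derived from that inequality depend on its exponent. We borrow the technique of arguing along a definable curve parametrized by the objective value. The resulting inequality, Theorem \ref{th:key}, is closer to the Bochnak--{\L}ojasiewicz inequality \cite{BL}, which bounds $|g(x)-g(0)|$ by a multiple of $\|x\|\,\|\nabla g(x)\|$ near $0$ for analytic $g$.

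\subsection{Contributions and outline}

There are three contributions.
\begin{itemize}
\item Under \eqref{eq:old}, the original RP-CGM can converge at a logarithmic rate (Theorem \ref{th:counter}). The nonconvex part of the convergence theorem of \cite{SB} is therefore false.

\item On every tame problem satisfying \eqref{eq:old}, contracted RP-CGM with step $2/(t+1)$ has objective error at most $(2K+o(1))/t$ and best residual $O(1/t)$ (Theorem \ref{th:main}). As in the convex theory, $K$ is the smoothness constant of $f$ times a squared diameter. The method uses no line search, no function values and no smoothness constant. Boundedness of the iterates is proved, and no nondegeneracy is assumed.

\item The same theorem dispenses with convexity of $f$, with quadratic growth and differentiability of $\phi$, and with $\gamma_{\max}<\infty$. With two atoms per iteration, it also dispenses with $\gamma_{\min}>0$. For non-Lipschitz penalties it gives the step-size threshold $\tau q=1$, which is sharp.
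\end{itemize}
The objective error is measured against a stationary value, which need not be the global minimum. Unlike the $O(1/\sqrt t)$ bounds above, ours is asymptotic: its constant is explicit, but the time after which it applies depends on the problem and the starting point.

\paragraph{Outline.} Section \ref{sec:simple} gives the counterexample. Section \ref{sec:general} defines the contracted method and proves the facts that need no tameness. Section \ref{sec:tame} proves the rate and discusses its sharpness. Appendix \ref{app:wild} shows that the rate can fail without tameness.

\section{RP-CGM for simple sparse recovery}
\label{sec:simple}

Take $d=1$ and the atoms $\pm1$. As in \cite[Section 2]{SB}, write the objective in terms of $x$, as $F(x)=f(x)+\phi(\gamma(|x|))$. For $a\in[0,1/4]$ let
\begin{equation}
f(x)=\frac{(x-2)^2}{16}+\Big(\frac{3a^2}{4}+\frac{a^3}{2}\Big)x,\qquad
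\phi(\xi)=\frac{\xi^2}{2},\qquad
\gamma(\xi)=\begin{cases}\xi-\xi^2/2,&\xi\le3/4,\\ \xi/4+9/32,&\xi>3/4.\end{cases}
\label{eq:example}
\end{equation}
Up to a constant, $f$ is a least-squares loss. The function $\gamma$ is the minimax concave penalty (MCP) with the linear extension proposed in \cite{SB}. Conditions \eqref{eq:old} hold with $\gamma_{\min}=1/4$ and $\gamma_{\max}=1$.

\begin{thm}[Slow convergence of RP-CGM]
\label{th:counter}
Run (Min-Maj) and (Merge) on \eqref{eq:example} from $x^{(1)}=0$ with $\theta^{(t)}=2/(t+1)$. The iterates converge to the stationary point $x^*=1/2-a$. If $a=0$, then
\[
F(x^{(t)})-F(x^*)\sim\frac1{864\log^3t},\qquad \min_{i\le t}\res(x^{(i)})\sim\frac1{1152\log^4t}.
\]
If $a>0$, then $F''(x^*)>0$ and both quantities equal $t^{-\alpha+o(1)}$, where $\alpha=24a(1+a)/(1+2a)^2<24a$.
\end{thm}

\begin{proof}
Let $0\le x<x^*$ and $y=1/2-x$, so that $a<y\le 1/2$. Then $w=1/2+y$, and direct calculation gives
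\[
-F'(x)=\tfrac34(y^2-a^2)+\tfrac12(y^3-a^3)>0,
\]
with the right derivative understood at $x=0$. The model is convex on $\R$. For $s\ge0$ it equals $F(x)+F'(x)(s-x)+\frac12w^2(s-x)^2$. Hence (Min-Maj) returns $s=x-F'(x)/w^2>0$, and $\res(x)=F'(x)^2/(2w^2)$. In terms of $y$, the update and the residual are
\[
y^+-a=(1-\theta k(y))(y-a),\qquad \res(x)=\tfrac12w^2k(y)^2(y-a)^2,
\]
where
\[
k(y)=\frac{3(y+a)+2(y^2+ya+a^2)}{(1+2y)^2}.
\]
The denominator exceeds the numerator by $(1-3a-2a^2)+(1-2a)y+2y^2>0$, so $0<k(y)<1$. Thus $y^{(t)}$ decreases and stays above $a$, and all residuals are positive. Since $\sum_t\theta^{(t)}=\infty$, the limit of $y^{(t)}$ is $a$.

If $a=0$, then $k(y)\sim3y$ as $y\to0$. Hence $1/y^{(t+1)}-1/y^{(t)}\sim3\theta^{(t)}$ and $y^{(t)}\sim1/(6\log t)$. The claim follows from $F(x)-F(x^*)\sim y^3/4$ and $\res(x)\sim9y^4/8$.

If $a>0$, then $y^{(t)}-a=t^{-2k(a)+o(1)}$ and $F''(x^*)=\frac32a(1+a)$. Both quantities are asymptotic to positive multiples of $(y^{(t)}-a)^2$, and $4k(a)=\alpha$.
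\end{proof}

\paragraph{Where the earlier proof fails.} The induction in \cite[Appendix B]{SB} uses $\res(x)\ge F(x)-F(x^*)$. This is valid for convex problems, to which the counterexample does not apply. For $a=0$, however, the ratio of the left side to the right side tends to zero. Enlarging the step to $\tau/(t+1)$ does not help, since the same proof gives $y^{(t)}\sim1/(3\tau\log t)$. The curvature of $\phi$ keeps $s$ close to $x$, and (Merge) then shortens this already short move by the factor $\theta$. Contraction removes the second shortening.

\section{Contracted RP-CGM for general sparse optimization}
\label{sec:general}

\subsection{Assumptions and examples}

\begin{assumption}[Penalty]
\label{as:penalty}
The function $\phi:\R_+\to\R$ is convex and nondecreasing. The function $\gamma:\R_+\to\R_+$ is continuous, concave, nondecreasing and nonconstant. It is differentiable on $(0,\infty)$, and $\gamma(0)=0$.
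\end{assumption}

A nonzero $\gamma(0)$ can be absorbed into $\phi$. Note that $\phi$ is Lipschitz on bounded intervals. Define
\[
\gamma'(0):=\lim_{\xi\downarrow0}\gamma'(\xi)\in(0,\infty],\qquad
\gamma_{\min}:=\inf_{\xi>0}\gamma'(\xi),\qquad
q:=\liminf_{\xi\downarrow0}\frac{\xi\gamma'(\xi)}{\gamma(\xi)}\in[0,1].
\]
We use the convention $\infty\cdot0=0$, and consider $\bar F(u;c)$ only for $u\ge0$ with $w^Tu<\infty$. So if $\gamma'(0)=\infty$, zero coefficients stay zero, as is usual in reweighting, and the starting point should give positive weight to every candidate atom. Concavity gives
\begin{equation}
\gamma_{\min}\|c\|_1\le w^Tc\le r(c),\qquad r(u)\le r(c)+w^T(u-c).
\label{eq:concave}
\end{equation}

\paragraph{Example: Concave penalties.} If $\gamma'(0)<\infty$, then $q=1$. This covers SCAD, MCP, the log-sum penalty and every $\gamma$ allowed by \eqref{eq:old}. For the fractional power $\gamma(\xi)=\xi^q$, the index $q$ is the exponent.

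\begin{assumption}[Smoothness and coercivity]
\label{as:loss}
The function $f$ is continuously differentiable, and for some $L\ge0$,
\begin{equation}
f(x+Pu)\le f(x)+\nabla f(x)^TPu+\tfrac L2\|u\|_1^2\qquad\forall x\in\R^d,\ u\in\R^n.
\label{eq:smooth}
\end{equation}
Moreover, $F(c)\to\infty$ as $\|c\|_1\to\infty$ in a set $\mathcal C\subseteq\R^n_+$ that contains the iterates.
\end{assumption}

Inequality \eqref{eq:smooth} follows from the generalized smoothness assumed in \cite{SB}, because the symmetrized gauge of $Pu$ is at most $\|u\|_1$. Under \eqref{eq:old}, coercivity holds on $\mathcal C=\R^n_+$, because $f$ has an affine minorant and the penalty grows quadratically. It also holds on $\R^n_+$ if $f$ is bounded below and $\phi,\gamma$ are unbounded, as for the LASSO, log-sum and $\ell_q$ penalties. For SCAD or MCP with the atoms $\pm e_i$, it suffices that $f$ be coercive and that opposite atoms be cancelled after each step.

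\paragraph{Directions of recession.} Sun and Bach also allow an unpenalized component $y$ in a closed convex cone $\mathcal K$, over which the convex loss is minimized exactly. This amounts to using the convex loss $\tilde f(x)=\min_{y\in\mathcal K}f(x+y)$. If $y(x)$ is a minimizer, then $\tilde f\le f(\cdot+y(x))$ with equality at $x$. So the only subgradient of $\tilde f$ at $x$ is $\nabla f(x+y(x))$. Hence $\tilde f$ is $C^1$ and satisfies \eqref{eq:smooth}, and this case needs no separate treatment.

\subsection{Stationary points and residual}

Fix any $\rho>0$. We use one of the following two simplices as $S(c)$. Each comes with a size function $N$ and a constant $m>0$:
\[
\begin{array}{lll}
S_1(c)=\{s\ge0:\ w^T(s-c)\le\rho\},&\quad N(c)=r(c),&\quad m=\gamma_{\min},\\[2pt]
S_2(c)=\{s\ge0:\ \one^T(s-c)\le\rho,\ w^Ts<\infty\},&\quad N(c)=\|c\|_1,&\quad m=1.
\end{array}
\]
The choice $S_1$ is allowed only if $\gamma_{\min}>0$, while $S_2$ is always allowed. By \eqref{eq:concave}, in both cases every $s\in S(c)$ and $\theta\in[0,1]$ satisfy
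\begin{equation}
N(c+\theta(s-c))\le N(c)+\theta\rho,\qquad \|s-c\|_1\le\frac{2N(c)+\rho}{m}.
\label{eq:size}
\end{equation}

We call $c$ \emph{stationary} if it minimizes $\bar F(\cdot;c)$. Equivalently, for some nonnegative $\lambda\in\partial\phi(r(c))$,
\[
z_p=\lambda w_p\quad\text{if }c_p>0,\qquad z_p\le\lambda w_p\quad\text{if }c_p=0\text{ and }w_p<\infty .
\]
Under \eqref{eq:old}, these are the conditions of \cite[Section 4.2]{SB}. Without \eqref{eq:old} the residual can be infinite, so we work with
\[
\res_\rho(c):=F(c)-\min_{s\in S(c)}\bar F(s;c).
\]

\begin{property}[Residual]
\label{pr:res}
The function $\res_\rho$ is nonnegative and lower semicontinuous. It vanishes exactly at the stationary points.
\end{property}

\begin{proof}
We have $\bar F(c;c)=F(c)$, and $S(c)$ contains a neighborhood of $c$ in the domain of the convex function $\bar F(\cdot;c)$. This gives nonnegativity and the description of the zeros.

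Let $c^k\to c$, $s\in S(c)$ and $0<\lambda<1$. Put $s^k_p=c^k_p$ if $\gamma'(c_p)=\infty$, and $s^k_p=c^k_p+\lambda(s_p-c^k_p)$ otherwise. The weights of the coordinates that move converge to finite limits. Hence $s^k\in S(c^k)$ for large $k$, and $\bar F(s^k;c^k)\to\bar F(c+\lambda(s-c);c)$. Letting $\lambda\to1$ and optimizing over $s$ gives $\liminf_k\res_\rho(c^k)\ge\res_\rho(c)$.
\end{proof}

\subsection{The contracted step}

\begin{property}[Atoms per iteration]
\label{pr:oracle}
Let $S=S_1$ and $\theta\in(0,1]$. Let $p$ attain $\nu:=\max\{z_j/w_j:w_j<\infty\}$. Let $\hat r$ maximize $\nu y-\phi(y)$ over $y\ge0$, with $\hat r=\infty$ if there is no maximizer. Then (Contract) is solved by
\begin{equation}
s=\frac{\xi}{w_p}e_p,\qquad \xi=\min\Big\{w^Tc+\rho,\ \max\Big\{0,\ w^Tc+\frac{\hat r-r(c)}{\theta}\Big\}\Big\}.
\label{eq:xi}
\end{equation}
(If no weight is finite, then $s=c=0$.) For $S=S_2$, (Contract) has a solution with at most two nonzero entries.
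\end{property}

\begin{proof}
Among $s\ge0$ with $w^Ts=\xi$, the largest value of $z^Ts$ is $\nu\xi$, attained at $\xi e_p/w_p$. In the variable $y=r(c)+\theta(\xi-w^Tc)\ge0$, the remaining objective is $\phi(y)-\nu y$ plus a constant. By convexity, it is minimized over an interval at the point nearest $\hat r$. This is \eqref{eq:xi}.

For $S_2$, take a solution $\bar s$. Maximize $z^Ts$ over $s\ge0$ subject to $w^Ts=w^T\bar s$ and $\one^Ts=\one^T\bar s$, using only the coordinates of finite weight. An optimal vertex also solves (Contract), and has at most two nonzero entries.
\end{proof}

Setting $\theta=1$ and $\rho=\infty$ in \eqref{eq:xi} gives (Min-Maj). For $S_2$, the step is a one-dimensional convex search along the upper boundary of the planar polygon $(\|c\|_1+\rho)\,\mathrm{conv}(\{0\}\cup\{(w_p,z_p):w_p<\infty\})$.

The next property shows that bounds on $\res_\rho$ carry over to the residual of \cite{SB}.

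\begin{property}[Removing the truncation]
\label{pr:trunc}
Let $S=S_1$ and let $c$ range over a bounded set.
\begin{enumerate}
\item If $\phi$ is strictly convex, there is $\epsilon_0>0$ such that $\res_\rho(c)<\epsilon_0$ implies $\res(c)=\res_\rho(c)$.
\item If $\phi(\xi)/\xi\to\infty$, there is $C$ such that $\res(c)\le C\,\res_\rho(c)$.
\end{enumerate}
\end{property}

\begin{proof}
We may assume that some weight is finite. Consider the concave function
\[
\psi(y)=\nu(w^Tc+y)-z^Tc+\phi(r(c))-\phi(r(c)+y),\qquad y\ge-w^Tc .
\]
As in the previous proof, $\res(c)=\sup\psi$ and $\res_\rho(c)=\max_{y\le\rho}\psi(y)$. Also $\psi(0)\ge0$. If $\res(c)>\res_\rho(c)$, then $\psi$ is positive somewhere beyond $\rho$, so $\psi(\rho)\ge0$. Therefore
\[
\res_\rho(c)\ge\psi(\rho/2)-\frac{\psi(0)+\psi(\rho)}2=\frac{\phi(r(c))+\phi(r(c)+\rho)}2-\phi(r(c)+\rho/2).
\]
For strictly convex $\phi$ the right side is continuous and positive, which proves the first claim.

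For superlinear $\phi$, the quantities $\nu$, $z^Tc$, $w^Tc$ and $r(c)$ are bounded. So there is one $\rho'\ge\rho$ such that $\psi<0$ beyond $\rho'$ for all $c$. Concavity and $\psi(0)\ge0$ then give the second claim with $C=\rho'/\rho$.
\end{proof}

\begin{algorithm}
\caption{Contracted RP-CGM}
\label{alg}
\begin{algorithmic}[1]
\State Choose $\rho>0$, $\tau>0$, an integer $t_0\ge\max\{1,\tau-1\}$, and $c^{(t_0)}\in\R^n_+$
\For{$t=t_0,t_0+1,\dots$}
\State Set $\theta^{(t)}=\tau/(t+1)$, and compute $z$ and $w$ at $c^{(t)}$ \Comment{Reweight}
\State Compute $s^{(t)}$ as in Property \ref{pr:oracle} \Comment{Contract}
\State Set $c^{(t+1)}=(1-\theta^{(t)})c^{(t)}+\theta^{(t)}s^{(t)}$ \Comment{Merge}
\State Optionally, pass to another decomposition of $Pc^{(t+1)}$ that increases neither $r$ nor $N$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} states the full method. The schedule of \cite{SB} is $\tau=2$, $t_0=1$. The optional step allows opposite atoms to be cancelled. With $S_1$, it also allows the decomposition of least penalty, which defines the nonconvex gauge of \cite{SB}.

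\subsection{Descent and control of the iterates}

Assumptions \ref{as:penalty} and \ref{as:loss} are in force from now on.

\begin{lemma}[One step]
\label{lem:step}
Write $c=c^{(t)}$, $\theta=\theta^{(t)}$ and $K_t=L\|s^{(t)}-c^{(t)}\|_1^2$. For every $s\in S(c)$,
\begin{equation}
F(c^{(t+1)})\le\bar F(c+\theta(s-c);c)+\tfrac12K_t\theta^2 .
\label{eq:step}
\end{equation}
In particular, $F(c^{(t+1)})\le F(c)-\theta\,\res_\rho(c)+\frac12K_t\theta^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:concave}, \eqref{eq:smooth} and monotonicity of $\phi$, we have $F(u)\le\bar F(u;c)+\frac L2\|u-c\|_1^2$. Apply this at the merged point and use the minimality in (Contract). The optional step does not increase $F$, so \eqref{eq:step} follows. For the last claim, use $\bar F(c+\theta(s-c);c)\le(1-\theta)F(c)+\theta\bar F(s;c)$ and minimize over $s$.
\end{proof}

\begin{lemma}[Bounded iterates]
\label{lem:bounded}
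The sequences $c^{(t)}$ and $s^{(t)}$ are bounded, and $F(c^{(t)})\to F(c^*)$ for a stationary cluster point $c^*$. With $\Delta^{(t)}:=F(c^{(t)})-F(c^*)$ and $K:=\limsup_tK_t$,
\begin{equation}
0\le\sum_{i\ge t}\theta^{(i)}\res_\rho(c^{(i)})\le\Delta^{(t)}+\frac{\tau^2K+o(1)}{2t}.
\label{eq:tail}
\end{equation}
If $\|c^{(t+1)}-c^{(t)}\|_1=O(1/t)$, then every cluster point is stationary.
\end{lemma}

\begin{proof}
By \eqref{eq:size}, $N(c^{(t)})\le N(c^{(t_0)})+\tau\rho\log t$, and so $K_t=O(\log^2t)$. Therefore $\varepsilon_t:=\frac12\sum_{i\ge t}K_i(\theta^{(i)})^2$ is finite and tends to zero. By Lemma \ref{lem:step}, $F(c^{(t)})+\varepsilon_t$ is nonincreasing. Coercivity now bounds $c^{(t)}$, and \eqref{eq:size} bounds $s^{(t)}$. It follows that $K<\infty$ and that $F(c^{(t)})$ has a finite limit $F^*$.

Summing Lemma \ref{lem:step} gives
\[
\sum_{i\ge t}\theta^{(i)}\res_\rho(c^{(i)})\le F(c^{(t)})-F^*+\varepsilon_t .
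\]
Since $\sum_i\theta^{(i)}=\infty$, the residuals tend to zero along a subsequence. By Property \ref{pr:res}, a cluster point $c^*$ of that subsequence is stationary, and $F(c^*)=F^*$ by continuity. The bound $\sum_{i\ge t}(i+1)^{-2}\le1/t$ then gives \eqref{eq:tail}.

Finally, fix $\epsilon>0$. The sum of $\theta^{(i)}$ over $t\le i\le(1+\epsilon)t$ tends to $\tau\log(1+\epsilon)$, so the least residual in this window tends to zero. If the increments are $O(1/t)$, the whole window lies within $O(\epsilon)$ of $c^{(t)}$. Every cluster point is then within $O(\epsilon)$ of the closed set of stationary points. Let $\epsilon\to0$.
\end{proof}

The condition on the increments holds if the optional step is omitted. It also holds for the atoms $\pm e_i$ with cancellation at every step, where it reduces to $\|x^{(t+1)}-x^{(t)}\|_1=O(1/t)$.

\section{Contracted RP-CGM for tame nonconvex problems}
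\label{sec:tame}

\subsection{Tame functions}

An \emph{o-minimal structure} is a family of subsets of the spaces $\R^k$, called \emph{definable} sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\R$ are exactly the finite unions of points and intervals. A function is definable if its graph is. We use three standard facts \cite{DM}.
\begin{itemize}
\item[(O1)] A set described by a first-order formula in definable sets and functions is definable. In particular, derivatives of definable functions are definable.
\item[(O2)] A definable function $(0,v_1)\to\R$ is $C^2$, and either constant or strictly monotone, on some interval $(0,v_2)$.
\item[(O3)] If $G:E\to\R$ is definable, there is a definable map $c:G(E)\to E$ with $G(c(v))=v$.
\end{itemize}

\begin{assumption}[Tameness]
\label{as:tame}
The restrictions of $f$, $\phi$ and $\gamma$ to all bounded boxes in their domains are definable in one o-minimal structure.
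\end{assumption}

The structure $\R_{\mathrm{an},\exp}$ \cite{DMM} covers every real-analytic loss, such as least squares or logistic loss, and every semialgebraic one, such as Huber loss. It also covers real powers and all the penalties named above. By (O1), the reduced loss $\tilde f$ is definable whenever $f$ and $\mathcal K$ are.

\begin{lemma}[Speed of a definable curve]
\label{lem:curve}
Let $a:(0,v_1)\to\R$ be bounded and definable. Then $a_0=\lim_{v\downarrow0}a(v)$ exists, and
\[
v|a'(v)|\le|a(v)-a_0|+o(v)\qquad\text{as }v\downarrow0 .
\]
In particular, $va'(v)\to0$.
\end{lemma}

\begin{proof}
By (O2), $a$ is monotone near $0$, so $a_0$ exists. Replacing $a$ by $\pm(a-a_0)$, assume that $a_0=0$ and $a'\ge0$. The functions $a(v)/v$ and $a'(v)$ are monotone near $0$. They therefore have limits in $[0,\infty]$, and these agree by l'H\^opital's rule. If the limit is finite, then $va'(v)-a(v)=o(v)$. If it is infinite, then $a(v)/v$ is decreasing near $0$, which gives $va'(v)\le a(v)$.
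\end{proof}

\subsection{A substitute for convexity}

By Section \ref{sec:simple}, the residual need not bound any positive multiple of the objective error. The next theorem shows that the decrease of the model over a step of length $\theta$ does obey such a bound, up to a small multiple of $\theta^2$.

\begin{thm}[Descent inequality]
\label{th:key}
Let Assumption \ref{as:tame} hold. Fix $F^*\in\R$, positive numbers $R,\rho,\eta$, and $\beta\in(0,q)$. There is $v_0>0$ with the following property. For every $c\ge0$ with $\|c\|_1\le R$ and $F(c)<F^*+v_0$, there is $s\ge0$ with $\one^T(s-c)\le\rho$ and $w^T(s-c)\le\rho$ such that
\begin{equation}
\bar F(c+\theta(s-c);c)\le F(c)-\beta\theta\,(F(c)-F^*)+\eta\theta^2\qquad\forall\theta\in[0,1].
\label{eq:key}
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: a curve of exceptions.} Let $E$ be the set of $c\ge0$ with $\|c\|_1\le R$ for which no such $s$ exists. Its description involves $f$, $\phi$, $\gamma$ and their derivatives only at bounded arguments, so $E$ is definable. If $F(c)\le F^*$, then $s=c$ works. Hence $F>F^*$ on $E$.

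Suppose the theorem fails. Then the definable set $\{F(c)-F^*:c\in E\}\subseteq(0,\infty)$ has infimum $0$, so it contains an interval $(0,v_1)$. By (O3) there is a definable curve $c(v)\in E$ with
\[
F(c(v))=F^*+v,\qquad 0<v<v_1 .
\]
Put $g(v)=f(Pc(v))$, $y(v)=r(c(v))$ and $h(v)=\phi(y(v))$. After shrinking $v_1$, these functions and all the coordinates $c_p(v)$ are $C^1$, and each is constant or strictly monotone. Differentiating $g+h=F^*+v$ gives
\begin{equation}
g'(v)+h'(v)=1.
\label{eq:one}
\end{equation}
Below, $z$ and $w$ are evaluated at $c(v)$, and all limits are taken as $v\downarrow0$.

\medskip
\emph{Step 2: the tangent gives a feasible point.} Fix $b\in(\beta,q)$ and define
\[
s_p:=\max\{0,\ c_p-bvc_p'\}=c_p-bvc_p'+\delta_p,\qquad\delta_p\ge0 .
\]
A constant coordinate has $s_p=c_p$ and contributes nothing below. A nonconstant coordinate is positive on $(0,v_1)$, so its weight is finite. For such a coordinate we claim that
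\begin{equation}
w_p\delta_p=o(v)\qquad\text{and}\qquad\delta_p=o(v).
\label{eq:delta}
\end{equation}
If $c_p$ has a positive limit, then $\delta_p=0$ for small $v$, because $vc_p'\to0$ by Lemma \ref{lem:curve}. Otherwise $c_p\to0$. Put $a_p=\gamma(c_p)$, so that $a_p\to0$ and $a_p'=w_pc_p'$. Since $b<q$, we have $w_pc_p\ge ba_p$ for small $v$. Lemma \ref{lem:curve} then gives
\[
w_p\delta_p=\max\{0,\ bva_p'-w_pc_p\}\le b\max\{0,\ va_p'-a_p\}=o(v).
\]
As $w_p\to\gamma'(0)>0$, this proves \eqref{eq:delta}.

Since $z$ is bounded, the chain rule and \eqref{eq:delta} give
\begin{equation}
-z^T(s-c)=-bvg'+o(v),\qquad w^T(s-c)=-bvy'+o(v).
\label{eq:lin}
\end{equation}
By Lemma \ref{lem:curve}, both $w^T(s-c)$ and $\one^T(s-c)$ tend to zero. So $s$ satisfies the two constraints for small $v$.

\medskip
\emph{Step 3: the curvature of $\phi$ is negligible.} We claim that
\begin{equation}
\phi\big(y+\theta w^T(s-c)\big)\le\phi(y)-\theta bvh'+\theta\,o(v)+\theta^2o(1),
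\label{eq:phi}
\end{equation}
where the $o(\cdot)$ terms do not depend on $\theta\in[0,1]$. Let $\Lambda$ be a Lipschitz constant of $\phi$ on a bounded interval containing all the arguments that occur. If $y$ is constant, then $h'=0$, and \eqref{eq:phi} follows from \eqref{eq:lin}.

Otherwise let $y_0=\lim y(v)$ and $D=|y-y_0|>0$. By (O2), $\phi$ is $C^2$ on an open interval $J$ that has $y_0$ as an endpoint and contains $y(v)$ for small $v$. Thus $h'=\phi'(y)y'$. Apply Lemma \ref{lem:curve} to the bounded function $u\mapsto\phi'(y_0\pm u)$. After shrinking $J$, it gives
\begin{equation}
\phi''(\zeta)\le\frac1{|\zeta-y_0|},\qquad\zeta\in J .
\label{eq:second}
\end{equation}
Let $k$ be the projection of $bvy'$ onto $[-D,D]$. Since $b\le1$, Lemma \ref{lem:curve} gives $k=bvy'+o(v)$. By monotonicity of $y$, the point $y-\theta k$ lies between $y$ and $y_0$. Consider the remainder
\[
\mathcal E(\theta)=\phi(y-\theta k)-\phi(y)+\theta k\phi'(y).
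\]
If $\theta\le1/2$, the segment from $y$ to $y-\theta k$ stays at distance at least $D/2$ from $y_0$. Taylor's formula and \eqref{eq:second} give $\mathcal E(\theta)\le\frac12\theta^2D^2\cdot(2/D)=D\theta^2$. If $\theta\ge1/2$, the Lipschitz bound gives $\mathcal E(\theta)\le2\Lambda\theta D\le4\Lambda D\theta^2$. As $D\to0$, in both cases $\mathcal E(\theta)\le\theta^2o(1)$.

By \eqref{eq:lin}, $w^T(s-c)=-k+o(v)$. So the left side of \eqref{eq:phi} is at most $\phi(y-\theta k)+\theta\,o(v)$. Since $k\phi'(y)=bvh'+o(v)$, the claim follows.

\medskip
\emph{Step 4: contradiction.} Combining \eqref{eq:one}, \eqref{eq:lin} and \eqref{eq:phi},
\[
\bar F(c+\theta(s-c);c)\le F(c)-(b-o(1))\,\theta v+\theta^2o(1)\qquad\forall\theta\in[0,1].
\]
Since $b>\beta$, inequality \eqref{eq:key} holds at $c(v)$ for small $v$. This contradicts $c(v)\in E$.
\end{proof}

The size of $\beta$ matters, because the step $2/(t+1)$ yields the rate $1/t$ from \eqref{eq:key} only when $\beta>1/2$. For every penalty with finite slope, Theorem \ref{th:key} allows $\beta$ arbitrarily close to its convex value $1$, however flat the objective is.

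\subsection{Convergence}

\begin{thm}[Convergence]
\label{th:main}
Let Assumptions \ref{as:penalty} and \ref{as:loss} hold. Suppose either that Assumption \ref{as:tame} holds, or that $f$ is convex and $\gamma$ is linear. Run Algorithm \ref{alg} from any starting point. The iterates are bounded and have a stationary cluster point $c^*$. Put $\Delta^{(t)}=F(c^{(t)})-F(c^*)$ and
\[
K=L\limsup_t\|s^{(t)}-c^{(t)}\|_1^2\ \le\ \frac{L}{m^2}\Big(2\limsup_tN(c^{(t)})+\rho\Big)^2 .
\]
\begin{enumerate}
\item If $\tau q>1$, then
\[
-\frac{\tau^2K+o(1)}{2t}\le\Delta^{(t)}\le\frac{\tau^2K+o(1)}{2(\tau q-1)\,t},\qquad
\min_{i\le t}\res_\rho(c^{(i)})\le\frac{\mathrm e\,q\tau^2K+o(1)}{2(\tau q-1)\,t}.
\]
In particular, if $\gamma'(0)<\infty$ and $\theta^{(t)}=2/(t+1)$, then
\[
|\Delta^{(t)}|\le\frac{2K+o(1)}t,\qquad\min_{i\le t}\res_\rho(c^{(i)})\le\frac{2\mathrm eK+o(1)}t .
\]
\item If $0<\tau q\le1$, then $|\Delta^{(t)}|$ and $\min_{i\le t}\res_\rho(c^{(i)})$ are $O(t^{-\alpha})$ for every $\alpha<\tau q$.
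\item For $S=S_1$, the same bounds hold with $\res$ in place of $\res_\rho$ if $\phi$ is strictly convex. They hold up to a constant factor if $\phi$ is superlinear, and hence under \eqref{eq:old}.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{lem:bounded} and \eqref{eq:size} give boundedness, the point $c^*$, the bound on $K$, and $\Delta^{(t)}\to0$. Let $F^*=F(c^*)$. Fix $\eta>0$ and $\beta\in(0,q)$ with $\alpha:=\tau\beta\ne1$.

For all large $t$, inequality \eqref{eq:key} holds at $c=c^{(t)}$ for some $s\in S(c^{(t)})$. In the tame case this is Theorem \ref{th:key}. In the convex case, $\bar F(\cdot;c)\le F$ for every $c$, so stationarity of $c^*$ gives $F^*=\min F$. By boundedness, the distance from $c^{(t)}$ to the set of minimizers tends to zero. A nearest minimizer $s$ therefore lies in $S(c^{(t)})$ for large $t$, and it satisfies \eqref{eq:key} by convexity of $F$.

Insert \eqref{eq:key} into \eqref{eq:step}. With $A=\tau^2(K/2+2\eta)$, for all large $t$,
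\[
\Delta^{(t+1)}\le\Big(1-\frac\alpha{t+1}\Big)\Delta^{(t)}+\frac A{t(t+1)} .
\]
This is a recursion of Chung's type \cite{Chung}. With $B=A/(\alpha-1)$, it is equivalent to
\[
\Delta^{(t+1)}-\frac B{t+1}\le\Big(1-\frac\alpha{t+1}\Big)\Big(\Delta^{(t)}-\frac Bt\Big).
\]
The factors $1-\alpha/(t+1)$ are nonnegative and their partial products are $O(t^{-\alpha})$. Hence
\begin{equation}
\Delta^{(t)}\le\frac{A}{(\alpha-1)t}+O(t^{-\alpha}).
\label{eq:rate}
\end{equation}
If $\tau q>1$, take $\alpha>1$ to get $\limsup_tt\Delta^{(t)}\le A/(\alpha-1)$. Letting $\eta\downarrow0$ and $\beta\uparrow q$ gives the upper bound on $\Delta^{(t)}$ in part 1. If $\tau q\le1$, then \eqref{eq:rate} gives the upper bound in part 2. In both cases the lower bound is contained in \eqref{eq:tail}.

For the residual we average over a window, as in \cite{Jaggi}. Let $j=\lceil t/\mathrm e\rceil$. Then $\sum_{i=j}^t\theta^{(i)}\to\tau$, so \eqref{eq:tail} gives
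\[
(\tau+o(1))\min_{j\le i\le t}\res_\rho(c^{(i)})\le\Delta^{(j)}+\frac{\tau^2K+o(1)}{2j}.
\]
In part 1, the right side is at most $(q\tau^3K+o(1))/(2(\tau q-1)j)$. In part 2, it is $O(t^{-\alpha})$. This proves both residual bounds. Part 3 follows by applying Property \ref{pr:trunc} to the iterate that attains the minimum.
\end{proof}

\paragraph{Comparison with CGM.} For a convex objective on a set of diameter $D$, the classical bound is $2LD^2/(t+2)$ \cite{Jaggi}. Theorem \ref{th:main} has the same leading term, with $D$ the limiting bound on $\|s^{(t)}-c^{(t)}\|_1$. For $S_2$ we may take $D=2R+\rho$, where $R$ is the largest $\ell_1$ norm of a cluster point. The number of atoms, the curvatures of $\phi$ and $\gamma$, the {\L}ojasiewicz exponent and the distance to degeneracy do not enter this constant.

\subsection{Sharpness}

\paragraph{Example: The threshold $\tau q=1$.} Take one atom, $f=0$, $\phi(\xi)=\xi$ and $\gamma(\xi)=\xi^q$ with $0<q\le1$. The only stationary point is $0$, and $F(c)=c^q$, $\res_\rho(c)=qc^q$. Start from $c^{(t_0)}>0$ with $\theta^{(t_0)}<1$. For any choice of $s^{(t)}\ge0$, (Merge) gives
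\[
c^{(t)}\ge c^{(t_0)}\prod_{i=t_0}^{t-1}(1-\theta^{(i)})=\Omega(t^{-\tau}).
\]
The objective error and the best residual are thus $\Omega(t^{-\tau q})$. So the exponent in part 2 is optimal, and when $\tau q<1$ no rule for choosing $s^{(t)}$ achieves $O(1/t)$. For the half norm, $q=1/2$, every $\tau>2$ gives $O(1/t)$, and no $\tau<2$ does so in general.

\paragraph{Example: The order $1/t$.} Take $P=I_2$, $\gamma(\xi)=\xi$, $\phi(\xi)=4\max\{0,\xi-1\}$ and $f(c)=\frac12(c_1-c_2)^2-2(c_1+c_2)$. Let $\tau=t_0=2$, $c^{(2)}=e_1$ and $y=c_1-c_2$. On the unit simplex, $\nu=2+|y|$ and $\hat r=1$, so \eqref{eq:xi} returns a vertex. The update is the familiar zigzag $y^+=(1-\theta)y-\theta\,\mathrm{sign}(y)$, and $\res_\rho(c)\ge\nu-z^Tc=|y|+y^2$. The numbers $M_t=t(t-1)|y^{(t)}|/2$ satisfy $M_2=1$ and $M_{t+1}=|M_t-t|$, so $M_t=\lfloor t/2\rfloor$. Hence $\res_\rho(c^{(t)})\ge1/t$ for all $t\ge2$, and the order of the residual bound is attained.

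\paragraph{Tameness.} In the nonconvex case, Assumption \ref{as:tame} is the one hypothesis that Theorem \ref{th:main} adds to \eqref{eq:old}. It cannot be omitted.

\begin{property}[Failure without tameness]
\label{pr:wild}
Let $P=I_2$, and let $\phi,\gamma$ be as in \eqref{eq:example}. There is a convex $C^2$ function $f$ with bounded Hessian with the following property. For any $\tau,\rho>0$ and either choice of $S$, Algorithm \ref{alg} has an initialization $(t_0,c^{(t_0)})$ for which
\[
\min_{i\le t}\res_\rho(c^{(i)})=\Omega(1/\log^{12}t).
\]
\end{property}
The proof is in Appendix \ref{app:wild}.

\section{Conclusion}

With a concave penalty, the residual of the reweighted problem no longer bounds the objective error, and the original RP-CGM can be logarithmically slow. Evaluating the penalty at the merged point restores the $O(1/t)$ rate on all tame problems, with the convex constant and the original step size. Capping the new atom makes a growth condition on $\phi$ unnecessary. The only feature of $\gamma$ that affects the exponent is its index $q$ at the origin.

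Three questions remain. We have no explicit bound on the time at which the asymptotic regime begins, because $v_0$ in Theorem \ref{th:key} is obtained by contradiction. The residual bound concerns the best iterate, and we prove no rate for the last one. Finally, we have not addressed whether the screening rule of \cite{SB} can be made safe for nonconvex penalties.

\appendix

\section{Proof of Property \ref{pr:wild}}
\label{app:wild}

The construction adapts the spiral valley, or ``Mexican hat'', known from gradient flows; see \cite{AMA}.

\paragraph{The loss.} Let $h=\phi\circ r$ and $\bar c=(1/2,1/2)$. Near $\bar c$, the function $h$ is a polynomial with Hessian $ww^T-r(c)I$. At $\bar c$, its eigenvalues are $-1/4$ and $-3/4$. Let $Q$ be the second-order Taylor polynomial of $-h$ at $\bar c$. Let $\zeta$ be a smooth cutoff that equals $1$ on the disc of radius $3$ and vanishes outside the disc of radius $4$. Put
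\[
f_0(c)=Q(c)+\zeta\big((c-\bar c)/\sigma\big)\,\big(-h(c)-Q(c)\big).
\]
The second term has Hessian $O(\sigma)$. So for a small fixed $\sigma>0$, the function $f_0$ is strongly convex with bounded Hessian, and $f_0=-h$ within distance $3\sigma$ of $\bar c$.

Use polar coordinates $c=\bar c+\sigma(1+u)(\cos\omega,\sin\omega)$. Set $H=0$ for $u\le0$, and
\[
H=u^5(2+\sin\chi),\qquad\chi=1/u-\omega,\qquad0<u\le2 .
\]
The derivatives of $H$ up to order two are $O(u)$ as $u\downarrow0$. Hence $H$ extends to a compactly supported $C^2$ function on $\R^2$. For a small $\kappa>0$, the loss $f=f_0+\kappa H$ is convex with bounded Hessian, and $F=\kappa H$ wherever $u\le2$.

\paragraph{The residual.} For $0<u\le1$, differentiation gives
\[
u^2\partial_uH-\partial_\omega H=5u^6(2+\sin\chi).
\]
So $\|\nabla F\|_2$ is at least a constant times $u^6$. In this region
\[
\bar F(s;c)=F(c)+\nabla F(c)^T(s-c)+\tfrac12\big(w^T(s-c)\big)^2.
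\]
For a small fixed $\lambda>0$, the point $s=c-\lambda\nabla F(c)$ lies in $S(c)$ and gives $\res_\rho(c)\ge\frac\lambda2\|\nabla F(c)\|_2^2$. This is at least a constant times $u^{12}$. It remains to show that $\epsilon/\log t<u<1$ along the iterates, for some $\epsilon>0$.

\paragraph{The trajectory.} Start at a point with $u=1/2$, and interpolate the iterates linearly to a path $c(t)$ for real $t\ge t_0$. The optional step has no effect, since $P$ is injective. As long as $u\le1$, there is a constant $C$, independent of $t_0$, such that
\begin{equation}
\|\dot c(t)\|_2\le\frac{C\sigma}t,\qquad H(c(t'))\le H(c(t))+\frac Ct\quad\text{for }t\le t'.
\label{eq:path}
\end{equation}
The first bound follows from \eqref{eq:size}. The second follows from Lemma \ref{lem:step} on whole steps, and from the Lipschitz continuity of $H$ on the two partial steps. Initially $H\le3/32$, whereas $H\ge1$ when $u=1$. So for $t_0\ge2C$ the path never reaches $u=1$, and \eqref{eq:path} holds at all times.

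Let $\epsilon=1/(22C)$, and take $t_0$ so large that $1.1\,\epsilon/\log t_0<1/2$. Suppose that $T_2$ is the first time at which $u(T_2)=\epsilon/\log T_2$, and call this value $U$. Let $T_1$ be the last earlier time at which $u=1.1\,U$. On $[T_1,T_2]$ we have $U\le u\le1.1\,U$. Also $u(T_1)>\epsilon/\log T_1$, so $T_1>\exp(\epsilon/(1.1\,U))$.

Choose a continuous branch of $\omega$ on this interval. By \eqref{eq:path}, $|\dot\omega|\le C/t$, and therefore
\[
\chi(T_2)-\chi(T_1)\ge\frac1{11U}-C\log T_2=\frac1{22U}.
\]
Since $U\le\epsilon/\log t_0$, this exceeds $4\pi$ when $t_0$ is large. There are then times $T_1\le t<t'\le T_2$ with $\sin\chi(t)=-1$ and $\sin\chi(t')=1$. By \eqref{eq:path},
\[
U^5\le(3-1.1^5)U^5\le H(c(t'))-H(c(t))\le\frac C{T_1}\le C\exp\Big(-\frac{\epsilon}{1.1\,U}\Big).
\]
This is impossible for small $U$, and hence for large $t_0$. So $u(t)>\epsilon/\log t$ for all $t\ge t_0$. \qed

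\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{BL} J. Bochnak and S. {\L}ojasiewicz. A converse of the Kuiper--Kuo theorem. In \emph{Proceedings of Liverpool Singularities Symposium I}, Lecture Notes in Math. 192, 1971.
\bibitem{Chung} K. L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.} 25, 1954.
\bibitem{DFU} R. D\'iaz Mill\'an, O. P. Ferreira and J. Ugon. Frank--Wolfe algorithms for piecewise star-convex functions with a nonsmooth difference-of-convex structure. arXiv:2308.16444.
\bibitem{DN} N. Doikov and Yu. Nesterov. High-order optimization methods for fully composite problems. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{DMM} L. van den Dries, A. Macintyre and D. Marker. The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.} 140, 1994.
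\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{DH} J. C. Dunn and S. Harshbarger. Conditional gradient algorithms with open loop step size rules. \emph{J. Math. Anal. Appl.} 62, 1978.
\bibitem{Ghadimi} S. Ghadimi. Conditional gradient type methods for composite nonlinear and stochastic optimization. \emph{Math. Program.} 173, 2019.
\bibitem{HJN} Z. Harchaoui, A. Juditsky and A. Nemirovski. Conditional gradient algorithms for norm-regularized smooth convex optimization. \emph{Math. Program.} 152, 2015.
\bibitem{ILH} M. Ito, Z. Lu and C. He. A parameter-free conditional gradient method for composite minimization under H\"older condition. arXiv:2305.18181.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{JLMZ} B. Jiang, T. Lin, S. Ma and S. Zhang. Structured nonconvex and nonsmooth optimization: algorithms and iteration complexity analysis. arXiv:1605.02408.
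\bibitem{Kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem{LJ} S. Lacoste-Julien. Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345.
\bibitem{MHSY} H. Maskan, Y. Hou, S. Sra and A. Yurtsever. Revisiting Frank--Wolfe for structured nonconvex optimization. arXiv:2503.08921.
\bibitem{Nesterov} Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Math. Program.} 171, 2018.
\bibitem{ODBP} P. Ochs, A. Dosovitskiy, T. Brox and T. Pock. On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision. \emph{SIAM J. Imaging Sci.} 8, 2015.
\bibitem{Pokutta} S. Pokutta. Frank--Wolfe beyond $1/t$ convergence. arXiv:2604.28006.
\bibitem{RZ} F. Rinaldi and D. Zeffiro. Avoiding bad steps in Frank--Wolfe variants. arXiv:2012.12737.
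\bibitem{SB} Y. Sun and F. Bach. Screening for a reweighted penalized conditional gradient method. arXiv:2107.01106, 2021. Journal version: \emph{Open J. Math. Optim.} 3, article 3, 2022.
\bibitem{WPP} E. Wirth, J. Pe\~na and S. Pokutta. Accelerated affine-invariant convergence rates of the Frank--Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096.
\bibitem{YZS} Y. Yu, X. Zhang and D. Schuurmans. Generalized conditional gradient for sparse estimation. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{YS} A. Yurtsever and S. Sra. CCCP is Frank--Wolfe in disguise. \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
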